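# Size Bounds for Exact Graph Cut Optimization with Shape Priors

Claude

*Autonomous unpublished manuscript*

***Abstract*— Dividing the background into ordered parts lets graph cuts enforce shape priors that are not submodular in the original two labels. We determine how far this idea can go. We allow any fixed graph, with any auxiliary nodes and any encoding of the shape, provided that its capacities are affine in the data terms and its minimum cut value gives the minimum energy. Taking the best of several such cuts is also allowed. For the convexity prior on an $n\times n$ image, the smallest such graph has $n^{\Theta(\log n)}$ nodes, although dynamic programming solves the problem in polynomial time. For a boundary curve with second order smoothness the size is again $n^{\Theta(\log n)}$, and for rectangles it is $n^3$ up to a polylogarithmic factor. The bounds use no complexity assumption, and hold when the data terms are allowed to outweigh the smoothness weights. The lower bounds come from one general theorem. On a fixed connected neighborhood graph, arbitrary pairwise energies with $K$ labels require $K^h$ nodes, up to a factor polylogarithmic in $K$, where $h$ is the treedepth of the graph.**

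***Index Terms*— Energy minimization, graph cuts, ordering constraints, shape prior, convexity, treedepth, lower bounds.**

## I. Introduction

Many segmentation methods minimize an energy by computing a minimum cut [1]. When each pixel is a node, and its side of the cut is its label, the energy has to be submodular [2]. This excludes most shape priors. For example, the union of two rectangles is usually not a rectangle.

Liu, Veksler and Samarabandu [3] showed that this obstacle depends on the encoding. They divide the background into four parts whose relative order forces the object to be a rectangle. Suitable subsets of the labels can be ordered so that the layered graphs of [4], [5] apply. The best of $O(n^2)$ predetermined cuts is then a global optimum. They note that other shapes would need more parts and more general moves.

This raises a basic question: which priors become solvable by graph cuts of reasonable size once the encoding is free? Convexity is the natural test. Star shapes [6] and related priors [7] need only one cut, whereas convexity has been handled by relaxation [8], trust regions [9] and integer programming [10]. Computational hardness does not explain the difference, since an optimal convex polygon can be found by dynamic programming [11]. Dynamic programming also solves the five-part model of [3], see [12], [13].

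We show that no encoding gives convexity a graph of polynomial size, and we find the true order of growth. Table I lists the results. They concern fixed graphs with capacities affine in the data, under the normalization in Sec. II.

**TABLE I. Nodes in the smallest exact cut construction**

| Energy | Nodes | Theorem |
|---|---|---|
| Pairwise, $K$ labels, fixed connected graph of treedepth $h$ | between $\Omega(K^h/\log^{3h}K)$ and $O(K^h)$ | 1 |
| Convex shapes | $n^{\Theta(\log n)}$ | 2 |
| Convex shapes with at most $k$ vertices, $6\le k\le n$ | $n^{\Theta(\log k)}$ | 2 |
| Axis-parallel rectangles | between $\Omega(n^3/\log^9 n)$ and $O(n^3)$ | 4 |
| Boundary curve, second order smoothness | $n^{\Theta(\log n)}$ | 5 |

The lower bound for convexity extends to move-making algorithms whose move sets depend only on the current shape and whose local minima are all global (Theorem 3).

The impossibility results in [2], [14] fix the encoding of the variables, so they do not address our question. Our viewpoint is that of extended formulations [15], where restricted formulations based on flows have been studied [16].

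The closest lower bounds come from monotone complexity. Komarath, Pandey and Rahul [17] show that treedepth governs monotone arithmetic formulas for homomorphism polynomials. Formulas are the analogue of series-parallel graphs, while our graphs are arbitrary. Grigni and Sipser [18], building on Karchmer and Wigderson [19], show that monotone nondeterministic logarithmic space is not closed under complementation. This is a Boolean counterpart of our bound for chains. Our adversary argument adapts the lifting technique of [20], [21], [22] to a charge system in the style of Tseitin [23].

We contribute three things: a reduction from cuts with real capacities to such an argument, the exact exponent for every connected neighborhood graph, and the geometric constructions that transfer the bound to shapes.

Sec. II defines cut constructions and gives general upper bounds. Sec. III extracts a partial order from any construction. Sec. IV proves the treedepth theorem. Sec. V applies it to convexity, and Sec. VI to rectangles and second order smoothness.

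## II. Optimization with a Fixed Graph

### A. Energies

We describe the feasible labelings by a set $F\subseteq\{0,1\}^d$. The energy is

$$E_\theta(f)=\langle\theta,f\rangle+P(f),\qquad f\in F, \tag{1}$$

where the prior $P$ is fixed and $\theta\in[0,1]^d$ is the input. We need two cases.

*Shape energies.* The pixels are $\{0,\dots,n-1\}^2$, with the 4-connected neighborhood system $\mathcal N$. A shape $S$ is a set of pixels, with indicator $\chi$. For $S$ in a given family, let

$$E(S)=\sum_p D_p(\chi_p)+\sum_{\{p,q\}\in\mathcal N}w_{pq}\,|\chi_p-\chi_q|. \tag{2}$$

The input consists of the data terms $D_p(0),D_p(1)\in[0,1]$. Thus $f=(\chi,1-\chi)$, and we identify $f$ with $S$. The weights are arbitrary fixed numbers with $0\le w_{pq}<1/4$. If data terms of any magnitude are allowed, the upper limit is only a choice of units.

*Pairwise energies.* Let $G$ be a connected graph with $\ell\ge2$ vertices, each taking one of $K$ labels. A *type* $\tau=(uv,a,b)$ is an edge together with labels for its ends. A labeling $x$ is represented by the vector with entries $[x_u=a,\ x_v=b]$. We write $F(G,K)$ for the set of these vectors and take $P=0$. The input is an arbitrary table of pairwise costs.

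### B. Cut Constructions

*Definition 1:* A *cut construction* for (1) is a directed graph with terminals $s,t$, together with an affine offset $\kappa_0(\theta)$. Each capacity is either $\infty$ or an affine function of $\theta$ that is nonnegative on $[0,1]^d$. We require

$$\operatorname{mincut}(\theta)+\kappa_0(\theta)=\min_{f\in F}E_\theta(f)\qquad\text{for all }\theta\in[0,1]^d.$$

The *size* is the number of nodes.

Nodes need not correspond to pixels, and one capacity may depend on the whole image. Some restriction on capacities is necessary, since otherwise a single edge could carry the answer. The definition includes the layered graphs of [4], [5] for models with fixed pairwise terms, in which each label receives the object or the background data term.

Joining graphs in parallel adds their minimum cut values, and joining them in series takes the minimum. An offset can be moved onto an edge between the terminals, after adding a large constant. Hence *the best of several cuts is itself a construction*, of size at most the sum of their sizes. This covers the exact algorithm of [3].

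### C. Two General Constructions

The *treedepth* [24] of the empty graph is 0. For a connected graph it is $\operatorname{td}(G)=1+\min_v\operatorname{td}(G-v)$, and in general it is the maximum over components. Deleting a vertex lowers it by at most one. A chain on $\ell$ vertices has treedepth $\lceil\log_2(\ell+1)\rceil$, and the 4-cycle has treedepth 3.

*Proposition 1:* (a) $F(G,K)$ has a construction of size at most $\ell K^{\operatorname{td}(G)}+1$.

(b) Suppose the minimum energy is the length of a shortest path between two given vertices of a fixed digraph with $Q$ vertices. Suppose all paths between them have at most $k$ arcs, and the arc lengths are nonnegative and affine in $\theta$. Then there is a construction of size at most $(2Q)^{\lceil\log_2k\rceil}+1$.

*Proof:* (a) The recursion defining treedepth gives a rooted tree with $\operatorname{td}(G)$ levels, in which every edge of $G$ joins a vertex to an ancestor. Given $v$ and labels for its ancestors, join $K$ graphs in series, one for each label of $v$. Each is a parallel combination of the graphs for the children of $v$ and one edge carrying the costs between $v$ and its ancestors. The resulting connected graph has at most $\ell K^{\operatorname{td}(G)}$ edges.

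(b) We use Savitch's recursion [25]. Let $N_0(u,v)$ be one edge with capacity equal to the length of the arc $uv$. Use capacity 0 if $u=v$, and $\infty$ if the arc is absent. Form $N_{j+1}(u,v)$ by joining in series, over all $w$, the parallel combinations of $N_j(u,w)$ and $N_j(w,v)$. Then $N_j$ has $(2Q)^j$ edges and minimizes over paths with at most $2^j$ arcs. ■

## III. Lattice Models

### A. Motivation

In an order-preserving move, the feasible labelings are closed under pixelwise minimum and maximum. The shape is read from the nodes of the layered graph by a linear rule. We show that every cut construction has the same structure at inputs where several labelings tie. This lets us discard the capacities and study a partial order.

### B. Definition of Lattice Models

We identify a set of nodes with its indicator vector $z$.

*Definition 2:* A *lattice model* of $F$ consists of a node set $U\ni s,t$, a family $\mathcal L$ of subsets of $U$, and an affine map $\pi:\mathbb R^U\to\mathbb R^d$. Every member of $\mathcal L$ contains $s$ but not $t$, the family is closed under union and intersection, and

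$$F\subseteq\pi(\mathcal L)\subseteq\operatorname{conv}F.$$

Its size is $|U|$.

*Proposition 2:* Suppose (1) has a cut construction of size $T$. For any $\theta^\circ\in(0,1)^d$, the set $F^\circ$ of minimizers of $E_{\theta^\circ}$ has a lattice model of size $T$.

*Proof:* Let $\mathcal L$ consist of the source sides of the minimum cuts at $\theta^\circ$. It is closed under union and intersection [26]. A nonnegative affine capacity that vanishes at the interior point $\theta^\circ$ vanishes everywhere, so we delete such edges.

Fix a maximum flow at $\theta^\circ$. An unsaturated edge leaves no member of $\mathcal L$. A saturated edge $(i,j)$ carries positive flow, so it enters no member of $\mathcal L$. Its contribution to a cut in $\mathcal L$ is therefore $\kappa_{ij}(\theta)(z_i-z_j)$, where $\kappa_{ij}$ is its capacity. Put

$$\pi(z)=\nabla\kappa_0+\sum_{(i,j)\text{ saturated}}(z_i-z_j)\nabla\kappa_{ij}.$$

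For small $\eta$, all minimum cuts at $\theta^\circ+\eta$ lie in $\mathcal L$, and all optimal labelings lie in $F^\circ$. Subtracting the optimal value at $\theta^\circ$ gives

$$\min_{z\in\mathcal L}\langle\eta,\pi(z)\rangle=\min_{f\in F^\circ}\langle\eta,f\rangle.$$

By scaling this holds for all $\eta$, so $\operatorname{conv}\pi(\mathcal L)=\operatorname{conv}F^\circ$. Each member of $F^\circ$ is a 0/1 vector, hence an extreme point, hence in $\pi(\mathcal L)$. ■

### C. Properties of Lattice Models

A *face* of $F$ is a nonempty set $\{f\in F:g(f)=0\}$, where $g$ is affine and nonnegative on $F$. A face of a face is a face: add a large multiple of the first function to the second.

*Proposition 3:* If $F$ has a lattice model of size $T$, then so does every face and every affine image of $F$.

*Proof:* For an image, compose the maps. For a face, the function $\bar g=g\circ\pi$ is nonnegative on $\mathcal L$ and satisfies $\bar g(I\cup J)+\bar g(I\cap J)=\bar g(I)+\bar g(J)$. Its zeros are therefore closed under union and intersection, and they give the required model. ■

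The next proposition turns linear identities into paths. A *link* is an unordered pair of nodes marked with a coordinate $\tau$, called its type.

*Proposition 4:* Suppose $F\subseteq\{0,1\}^d$ has a lattice model of size $T$. Then there are at most $T$ nodes, including $s$ and $t$, a set of links between them, and bits $z_i(f)$ for $f\in F$, with $z_s=1$ and $z_t=0$, such that:

1. If a link of type $\tau$ joins $i$ and $j$, and $z_i(f)\ne z_j(f)$, then $f_\tau=1$.
2. If $\sum_\tau\beta_\tau f_\tau=1$ for all $f\in F$, then $s$ and $t$ are connected by links whose types have $\beta_\tau\ne0$.

*Proof:* Merge nodes that no member of $\mathcal L$ separates. Write $i\preceq j$ if $z_i\ge z_j$ throughout $\mathcal L$. This is a partial order with least element $s$ and greatest element $t$.

For $j\ne t$, the intersection of the members containing $j$ is $\{i:i\preceq j\}$. Taking unions shows that $\mathcal L$ consists of all down-sets containing $s$ but not $t$. Let $A$ be the affine space $z_s=1$, $z_t=0$. Decomposing a vector into its level sets gives

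$$\operatorname{conv}\mathcal L=\{z\in A:\ z_i\ge z_j\text{ whenever }i\prec j\}.$$

This polytope has full dimension in $A$, since a linear extension of the order gives a strictly feasible point.

Each coordinate $\pi_\tau$ is nonnegative on the polytope. By Farkas' lemma,

$$\pi_\tau(z)=\sum_{i\prec j}a^\tau_{ij}(z_i-z_j)\quad\text{on }A,\qquad a^\tau_{ij}\ge0, \tag{3}$$

where a constant term is absorbed into $z_s-z_t$. Create a link of type $\tau$ whenever $a^\tau_{ij}>0$. For each $f$, choose $z(f)\in\mathcal L$ with $\pi(z(f))=f$. Property 1 follows from (3).

In Property 2, the identity $\sum_\tau\beta_\tau\pi_\tau(z)=1$ holds on the polytope, and hence on all of $A$. Let $z$ be the indicator of the component of $s$ under the links with $\beta_\tau\ne0$. If this component missed $t$, then $z\in A$, and (3) would make the left side of the identity zero. ■

## IV. The Size of Constructions for Pairwise Energies

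*Theorem 1:* Let $G$ be connected, with $\ell\ge2$ vertices and treedepth $h$. There is an integer $q$ depending only on $G$, with $q\le2$ for chains, such that the following holds. For $K\ge2$, put

$$\lambda=\lceil h\log_2K\rceil,\qquad R=8hq^h\lambda^3.$$

Every lattice model and every cut construction for $F(G,K)$ has size at least $\frac14(K/R)^h$. A cut construction of size at most $\ell K^h+1$ exists.

The upper bound is Proposition 1(a). All labelings tie at $\theta^\circ\equiv1/2$, so by Proposition 2 it is enough to bound the size $T$ of a lattice model. We use the nodes, links and bits $z_i(x)$ of Proposition 4.

The plan is to run binary search along a path of links. After about $\log_2T$ steps we reach a single link, which determines the labels on an edge of $G$. Each step roughly halves a set of labelings, and fixing one label uses up about $\log_2(K/R)$ halvings. An adversary prevents the search from finishing while fewer than $h$ labels are fixed.

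### A. A Family of Identities

Fix a root $\rho$ of $G$. For a chain, take an end vertex. Given a walk $\omega$ from $\rho$, let $\operatorname{out}_v(\omega)$ be the vector indexed by the edges $e$ at $v$ that counts departures from $v$ along $e$ minus arrivals at $v$ along $e$. For every edge $e=uv$,

$$\operatorname{out}_u(\omega)_e+\operatorname{out}_v(\omega)_e=0. \tag{4}$$

Let $\Sigma_v$ be the set of vectors $\operatorname{out}_v(\omega)$ over walks with at most $\ell^2$ steps that do not end at $v$. It is nonempty, and the entries of each member sum to $[v=\rho]$. Put $q=\max_v|\Sigma_v|$. On a chain, the vector depends only on the side of $v$ where the walk ends, so $q\le2$.

A *table* $\sigma$ assigns a vector $\sigma(v,a)\in\Sigma_v$ to each vertex $v$ and label $a$. Probabilities below refer to choosing these vectors independently and uniformly. For a type $\tau=(e,a,b)$ with $e=uv$, set

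$$\beta_\tau=\sigma(u,a)_e+\sigma(v,b)_e.$$

The coefficients of the types used by any labeling sum to $\sum_v[v=\rho]=1$. Call a link *active* for $\sigma$ if its type has $\beta_\tau\neq0$. By Proposition 4, every table has a path of fewer than $T$ active links from $s$ to $t$.

### B. The Invariant

Suppose that $4T<(K/R)^h$. Then $K>R$. Put

$$r=\lceil\log_2T\rceil\le\lambda,\qquad M=2q^h\lambda^2,\qquad\gamma=\frac12-\frac1{4\lambda},$$

so that $R=4h\lambda M$. Since $M<K\le2^\lambda$ and $2T\le2^\lambda$, we have

$$e^{-M/q^h}=e^{-2\lambda^2}\le(2MT)^{-r}. \tag{5}$$

Also $\gamma^r\ge2^{-r}(1-r/(2\lambda))\ge1/(4T)$. This gives the following fact.

(∗) *If at least $\gamma^rK^\ell R^{-w}$ labelings agree on a set of $w$ vertices, then $w<h$.*

Indeed, there are at most $K^{\ell-w}$ such labelings, so $(K/R)^w\le4T<(K/R)^h$.

For $\nu=0,\dots,r$ we construct a set $X$ of labelings, a set $Y$ of tables, a set $W$ of vertices of $G$, and nodes $i,j$, with these properties.

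- **(I1)** The members of $X$ agree on $W$, and $|X|\ge\gamma^\nu K^\ell R^{-|W|}$.
- **(I2)** For $v\notin W$ and any label $a$, at most $|X|/R$ members of $X$ have $x_v=a$.
- **(I3)** There is a connected subgraph $C$ of $G-W$ with $\operatorname{td}(C)\ge h-|W|$, and a walk $\omega$ from $\rho$ to a vertex of $C$ with at most $\ell|W|$ steps, such that $\sigma(v,x_v)=\operatorname{out}_v(\omega)$ for all $v\in W$, $x\in X$ and $\sigma\in Y$.
- **(I4)** $\Pr[Y]\ge(2MT)^{-\nu}$.
- **(I5)** On $X$ we have $z_i=1$ and $z_j=0$. Every $\sigma\in Y$ has a path of at most $2^{r-\nu}$ active links from $i$ to $j$.

For $\nu=0$, take all labelings and all tables, $W=\emptyset$, $C=G$, the trivial walk, and $(i,j)=(s,t)$.

### C. One Round

Assume the invariant holds for some $\nu<r$.

*Step 1: Halve the path.* Every $\sigma\in Y$ has a node within $2^{r-\nu-1}$ active links of both $i$ and $j$. One node $i'$ serves a subset $Y'$ with $\Pr[Y']\ge\Pr[Y]/T$. The bit $z_{i'}$ is constant on a set $Z_1\subseteq X$ with $|Z_1|\ge|X|/2$. Replace $i$ by $i'$ if this constant is 1, and replace $j$ by $i'$ otherwise.

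*Step 2: Find disjoint candidates.* View a partial labeling $\alpha$ of the vertices outside $W$ as a set of pairs $(v,a)$. Call it *heavy* in $Z$ if at least $R^{-|\alpha|}|Z|$ members of $Z$ extend it. The empty partial labeling is always heavy.

For $\mu=1,\dots,M$, choose an inclusion-maximal heavy $\alpha_\mu$ in $Z_\mu$. Let $X_\mu$ be the set of its extensions in $Z_\mu$, and let $W_\mu$ be the union of $W$ and its domain. Obtain $Z_{\mu+1}$ from $Z_\mu$ by deleting every labeling that uses at least one pair of $\alpha_\mu$.

We claim that

$$|Z_\mu|\ge\gamma|X|,\qquad |X_\mu|\ge\gamma^{\nu+1}K^\ell R^{-|W_\mu|},\qquad |W_\mu|<h. \tag{6}$$

By induction on $\mu$, the earlier candidates contain at most $hM$ pairs in total. By (I2), they remove at most $hM|X|/R=|X|/(4\lambda)$ labelings. This proves the first inequality. The second follows from heaviness and (I1), and the third from (∗).

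The sets $\alpha_\mu$ are pairwise disjoint, because each has an extension that avoids all pairs of the earlier ones. By maximality, $X_\mu$ satisfies (I2) with respect to $W_\mu$.

*Step 3: Extend the walk.* Deleting the domain of $\alpha_\mu$ from $C$ leaves a component $C_\mu$ of treedepth at least $h-|W_\mu|\ge1$. Extend $\omega$ by a simple path inside $C$ to a walk $\omega_\mu$ ending in $C_\mu$. If $\alpha_\mu$ is empty, keep $\omega_\mu=\omega$.

The new walk has at most $\ell|W_\mu|$ steps and ends outside $W_\mu$. Hence $\operatorname{out}_v(\omega_\mu)\in\Sigma_v$ for all $v\in W_\mu$. The added path avoids $W$, so the vectors at the vertices of $W$ are unchanged.

*Step 4: Choose a candidate.* Let $A_\mu$ be the event that $\sigma(v,a)=\operatorname{out}_v(\omega_\mu)$ for all $(v,a)\in\alpha_\mu$. Under the unconditioned distribution of tables, these events are independent, because the $\alpha_\mu$ are disjoint. Each has probability at least $q^{-h}$. By (5), the probability that none occurs is at most $(2MT)^{-r}$. On the other hand,

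$$\Pr[Y']\ge2M(2MT)^{-\nu-1}\ge2(2MT)^{-r}.$$

So some $\mu$ satisfies

$$\Pr[Y'\cap A_\mu]\ge\frac{\Pr[Y']}{2M}\ge(2MT)^{-\nu-1}.$$

Replace $X,Y,W,C,\omega$ by $X_\mu,\ Y'\cap A_\mu,\ W_\mu,\ C_\mu,\ \omega_\mu$. All five properties now hold for $\nu+1$.

### D. The Contradiction

After $r$ rounds, $X$ and $Y$ are nonempty. Take $\sigma\in Y$. By (I5), the nodes $i$ and $j$ are distinct and joined by an active link, say of type $(uv,a,b)$. By Proposition 4, every $x\in X$ has $x_u=a$ and $x_v=b$. Then (I2) forces $u,v\in W$. By (I3) and (4), this type has coefficient zero, so the link is not active. This proves Theorem 1. ■

## V. The Convexity Prior

A shape is *convex* if it contains every pixel of its convex hull. Its *vertices* are the vertices of the hull.

*Theorem 2:* For $6\le k\le n$, the smallest cut construction for (2) over convex shapes with at most $k$ vertices has size $n^{\Theta(\log k)}$. Over all convex shapes the size is $n^{\Theta(\log n)}$. For sufficiently large $n$, explicit lower bounds are $\frac14n^{(\log_2k)/40}$ and $\frac14n^{(\log_2n)/40}$, respectively.

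A layered graph for a model with $L$ labels has $O(Ln^2)$ nodes. So if a model with ordered parts solves the convexity prior by a predetermined list of moves, then the number of labels times the number of moves is $n^{\Omega(\log n)}$.

### A. A Chain inside the Convex Shapes

Let $K,\ell\ge2$ and $n\ge2K^2\ell^2$. Put $m=K+1$ and $B_i=Ki(2\ell-i)$. For $x=(x_0,\dots,x_{\ell-1})\in\{0,\dots,K-1\}^\ell$, set $x_\ell=0$ and

$$H_x(im)=m(B_i+x_i),\qquad i=0,\dots,\ell.$$

Interpolate linearly between these columns, and keep $H_x$ constant after column $\ell m$. The slope following column $im$, for $i<\ell$, is

$$K(2\ell-2i-1)+x_{i+1}-x_i.$$

These slopes are positive integers and decrease with $i$. So $H_x$ is concave and nondecreasing, and it takes integer values between 0 and $mK\ell^2<n$ at all columns. The shape

$$S_x=\{(c,y):0\le y\le H_x(c)\}$$

is convex and has at most $\ell+4$ vertices.

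*Proposition 5:* The shapes $S_x$ form a face of the family of all convex shapes. On this face, each indicator $[x_i=a,\ x_{i+1}=b]$ is an affine function of $\chi$.

*Proof:* We pass to a face three times.

First require every pixel with $y=0$ to be in the shape. Each column $c$ is then an interval $0\le y\le H(c)$. The indicators

$$[H(c)=y]=\chi_{(c,y)}-\chi_{(c,y+1)} \tag{7}$$

are affine in $\chi$, where $\chi_{(c,n)}=0$. So is $H(c)$.

Second, in the columns $0,m,\dots,\ell m$ and $n-1$, require (7) to vanish at every height that no $H_x$ takes in that column. Each remaining shape agrees with a unique $H_x$ in these columns, and $x$ is affine in $\chi$.

Third, the pixel $(c,H_x(c))$ lies on a segment between two pixels of the shape, so $H(c)\ge H_x(c)$ for all $c$. The affine function $\sum_c(H(c)-H_x(c))$ is therefore nonnegative. It vanishes exactly on the shapes $S_x$.

Finally,

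$$H_x(im+1)=KB_i+B_{i+1}+Kx_i+x_{i+1}.$$

This height is an injective function of the pair $(x_i,x_{i+1})$, so the indicator of each pair has the form (7). ■

From now on, given $6\le k\le n$ with $n$ large, take

$$\ell=\min\{k-4,\lfloor n^{1/8}\rfloor\},\qquad K=\lfloor n^{3/8}/2\rfloor.$$

*Proposition 6:* If a family of convex shapes contains $S_x$ for all $x\in\{1,\dots,K-1\}^\ell$, then each of its lattice models has size at least $\frac14n^{(\log_2k)/40}$.

*Proof:* Use Proposition 5, and also require the indicators of chain pairs involving label 0 to vanish. This shows that the listed shapes form a face of the family, which maps affinely onto $F(G,K-1)$ for the chain $G$ on $\ell$ vertices. We apply Proposition 3 and Theorem 1.

Here $h=\lceil\log_2(\ell+1)\rceil\ge\frac18\log_2k$ and $q^h\le2\ell$. Therefore $R=O(n^{1/8}\log^7n)$, and $(K-1)/R\ge n^{1/5}$ for large $n$. ■

### B. The Lower Bound

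It remains to make the shapes $S_x$ tie in the presence of smoothness terms. Choose any orientation $p\to q$ of the neighboring pairs, and write

$$-\sum_{p\to q}w_{pq}(\chi_p-\chi_q)=\sum_pu_p\chi_p.$$

Then $|u_p|<1$. The data terms $D_p(1)=(1+u_p)/2$ and $D_p(0)=(1-u_p)/2$ define an interior input $\theta^\circ$, at which

$$E(S)=\text{const}+2\sum_{p\to q}w_{pq}\max\{0,\chi_q-\chi_p\}. \tag{8}$$

Orient vertical pairs toward larger $y$ and horizontal pairs toward smaller $c$. Since $H_x$ is nondecreasing, the sum in (8) vanishes on every $S_x$. So the minimizers at $\theta^\circ$ form a family of convex shapes containing all $S_x$. Propositions 2 and 6 give the lower bound in Theorem 2. For all convex shapes, use the parameters for $k=n$.

### C. The Upper Bound

Cut the hull of a shape at the columns containing its vertices. Each piece is a *slab*: the region between two columns and between two nonvertical lines, each line passing through two pixels. Slabs may be degenerate, and there are $n^{O(1)}$ of them.

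Form a digraph whose vertices are slabs paired with a count of the polygon vertices seen so far. A source arc enters a slab and counts the vertices on its left side. One slab may follow another if they have the same common side, their union is convex, and the union has a vertex on that side. This arc adds the vertices on that side to the count. A sink arc adds the vertices on the right side of the last slab. Every counted vertex must be a pixel, and the total must be at most $k$. Shapes contained in one column, including the empty shape, get separate paths with two arcs.

Convexity at each junction makes the upper boundary concave and the lower boundary convex. So the paths describe exactly the convex shapes with at most $k$ vertices, and each path has at most $k$ arcs.

A slab between columns $c<c'$ determines all terms of (2) whose rightmost pixel lies in columns $c+1,\dots,c'$. Charge these to the arc entering the slab. Charge the remaining terms to the source and sink arcs, whose slabs determine them. The length of a path is now the energy of its shape. Proposition 1(b) gives size $n^{O(\log k)}$. Taking $k=2n$ covers all convex shapes, which completes the proof of Theorem 2. ■

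### D. Moves

A move-making algorithm may build a different graph for each current shape. This does not reduce the size if its local minima are to be exact.

*Theorem 3:* Suppose each convex shape $S$ is given a set $N(S)\ni S$ of convex shapes, independent of the data. Suppose that, for all data terms, any $S$ minimizing (2) over $N(S)$ is optimal among all convex shapes. For sufficiently large $n$, there is an $S$ such that every cut construction for $N(S)$ has size at least $\frac14n^{(\log_2n)/40}$.

*Proof:* Use the parameters for $k=n$, and let $S_0$ be the shape of the all-zero sequence. Fix $x\in\{1,\dots,K-1\}^\ell$. On each edge of the chain, forbid all pairs except $(0,0)$ and $(x_i,x_{i+1})$. Only $S_0$ and $S_x$ remain. By Proposition 5, some affine $g$ is nonnegative on convex shapes and vanishes exactly on these two.

Both shapes minimize (8). Add $\varepsilon g(S)+\delta|S\triangle S_x|$ to the energy, with $0<\delta\ll\varepsilon\ll1$. Up to a constant, this is a small change of the data terms. Now $S_x$ is the only convex shape better than $S_0$, so $S_x\in N(S_0)$.

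This holds for every such $x$. Apply Propositions 2 and 6 to $N(S_0)$ at $\theta^\circ$. ■

## VI. Rectangles and Second Order Smoothness

We first return to the prior studied in [3].

*Theorem 4:* The smallest cut construction for (2) over axis-parallel rectangles has size $\Omega(n^3/\log^9n)$ and $O(n^3)$.

*Proof:* Let $K=\lfloor n/2\rfloor$ and $o=(K-1,K-1)$. Orient every neighboring pair away from $o$. All rectangles containing $o$ then minimize (8). Those that also lie in $\{0,\dots,2K-2\}^2$ form a face of the set of minimizers.

Such a rectangle is described by its four extents from $o$, each in $\{0,\dots,K-1\}$. For $0\le a,b<K$,

$$\chi_{o+(a,b)}=[\text{right extent}\ge a,\ \text{upper extent}\ge b].$$

By inclusion and exclusion, the indicator of each pair of values for these two extents is affine in $\chi$. The same holds in the other quadrants. So the face maps affinely onto $F(G,K)$ for the 4-cycle $G$. Propositions 2 and 3 and Theorem 1, with $h=3$, give the lower bound.

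For the upper bound, fix the range of columns, as in a vertical order-preserving move. Using prefix sums over rows, the energy is $A(y_1)+B(y_2)$, where $y_1\le y_2$ are the extreme rows and $A,B$ are affine in the data. A layered graph with two chains, and infinite edges enforcing $y_1\le y_2$, minimizes it with $O(n)$ nodes. Take the best of the $O(n^2)$ column ranges. ■

In particular, any predetermined list of moves that solves the rectangle prior with $O(n^2)$ nodes per move has $\Omega(n/\log^9n)$ members.

Our last example has no hard constraint on the form of the boundary curve. For any function $H$ from the columns to $\{0,\dots,n-1\}$, let the object be $\{(c,y):y\le H(c)\}$. With the first order penalty $\sum_c|H(c+1)-H(c)|$, a graph with $O(n^2)$ nodes suffices [4]. Second order penalties, as used in stereo [27], behave differently. Fix $0<w<1$ and let

$$E(H)=\sum_pD_p(\chi_p)+w\sum_{c=1}^{n-2}|\Delta^2H(c)|, \tag{9}$$

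where $\Delta^2H(c)=H(c-1)-2H(c)+H(c+1)$.

*Theorem 5:* The smallest cut construction for (9) has size $n^{\Theta(\log n)}$.

*Proof:* We have $\sum_c\Delta^2H(c)=H(0)-H(1)-H(n-2)+H(n-1)$. Choose interior data terms with $D_p(1)-D_p(0)$ equal to $w$ in columns $0$ and $n-1$, to $-w$ in columns $1$ and $n-2$, and to zero elsewhere. Then

$$E(H)=\text{const}+2w\sum_c\max\{0,\Delta^2H(c)\}.$$

The minimizers are the concave functions. Their shapes are convex and include all $S_x$. Propositions 2 and 6, with $k=n$, give the lower bound.

For the upper bound, (9) is a shortest path problem on the $O(n^3)$ states $(c,H(c-1),H(c))$, with $O(n)$ arcs per path. Apply Proposition 1(b). ■

## VII. Conclusions

Auxiliary parts extend the priors that graph cuts can optimize exactly, but the graphs can be much larger than the corresponding dynamic programs. For arbitrary pairwise costs, the exponent of a cut construction is the treedepth of the neighborhood graph. Rectangles contain a 4-cycle model and need about $n^3$ nodes. Convex shapes contain long chains and need $n^{\Theta(\log n)}$.

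These are bounds on the size of exact constructions with affine capacities. They do not cover algorithms that choose their graphs by inspecting the data, or moves whose local minima are only approximately optimal. We leave open the constant in the exponent for convexity, and the approximation factor that moves of polynomial size can guarantee for it.
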